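# On Battery Feedback and Effective Capacity in Energy Harvesting Wireless Communications: Exact Battery-Size Exponents for Bounded I.I.D. Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**—An energy harvesting transmitter often knows little about its battery. We determine what this costs under a statistical quality-of-service (QoS) constraint. We assume bounded i.i.d. energy arrivals, a peak-limited demand, a smooth and strictly concave service exponent, and a nondegeneracy condition. For a fixed QoS exponent, we find the exact order of the effective capacity lost with a battery of size $B$. If the demand is independent of the arrivals, the loss does not vanish as $B\to\infty$. If the transmitter observes only energy outages, the least loss is of order $B^{-\beta}$, where $\beta\in(0,1)$ is an explicit function of the arrival law, the channel and the QoS exponent. If it observes outages, overflows and a gauge with a fixed number $K$ of equal cells, the least loss is of order $B^{-2+2\alpha_K}$, where $\alpha_K=(1-\beta)^{\lceil K/2\rceil}(1+\beta)^{-\lfloor K/2\rfloor}$. The converse bounds cover all policies with the given feedback, and explicit policies match them up to constant factors.

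**Index Terms**—Energy harvesting, energy outage, energy overflow, effective capacity, state-of-charge knowledge, large deviation theory.

## I. Introduction

A battery lets an energy harvesting (EH) transmitter turn an irregular energy supply into a regular data service. Doing this well requires both storage and information about what is stored. Most power control policies take the exact battery level as an input. A simple device may only notice that a demand was not met, that the battery overflowed, or that a comparator changed its output. Its designer needs to know how much extra storage makes up for the missing information.

For average throughput, a large battery is a complete substitute, since a constant demand is asymptotically optimal [2]. We show that this fails under a QoS constraint, and we determine how battery feedback and battery size trade against each other.

### A. Related Work

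Akın and Gursoy [1] related energy overflows and outages to the effective capacity [3], [4] of an EH link. Their demand process is fixed in advance and is independent of the arrivals. They analyze it through a counter of the frames since the last outage, and they tune a constant demand numerically. Our starting point is to use that counter for control.

Zlatanov, Schober and Hadzi-Velkov [2] treated average performance with unlimited storage. Shaviv and Özgür [5] gave near-optimal policies for a finite battery whose level is known. Srivastava and Koksal [6] obtained an average utility loss of order $(\log B)^2/B^2$ with a rule that only compares the level with $B/2$.

The closest line of work concerns limited state-of-charge knowledge. Michelusi *et al.* [7], [8] introduced EH control from quantized battery readings, and Biason and Zorzi [9] added storage inefficiencies. These studies optimize average rewards through Markov decision models. Guruacharya, Mittal and Hossain [10] analyzed a harvest-then-consume protocol with at most two bits of energy state information. Stocks observed only when they run out also appear in inventory theory [11]. To our knowledge, the order of the optimal effective capacity loss has not been determined for any of the feedback structures considered here.

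We use the entropy inequality and the game viewpoint that are standard in large deviations and risk-sensitive control [12], [13].

### B. Contributions

Our results hold for a fixed QoS exponent under assumptions (A1)–(A3) below: bounded i.i.d. arrivals, a smooth concave service exponent, and a unique nondegenerate critical arrival rate.

1. We prove that peak-limited demands that are independent of the arrivals lose a positive amount of effective capacity, however large the battery is.
2. We prove that a demand depending only on the counter of [1] makes the loss vanish. The best order with outage feedback is $B^{-\beta}$.
3. We find the exact order of the loss when outages, overflows and a uniform $K$-level gauge are observed, for every fixed $K$.

The converse bounds rest on one inequality, Proposition 2. It applies to a demand schedule that must perform well against a whole interval of arrival rates.

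Section II gives the model. Section III recasts the loss as a storage control problem. Section IV states the main theorem, Section V evaluates an example, and Section VI concludes. All proofs are in the Appendix.

## II. System Model

### A. Energy Harvesting and Storage

In frame $t=1,2,\dots$, the transmitter harvests $u_t$ and demands $p_t\in[0,D]$, where $D$ is a fixed peak value. The battery has size $B$ and starts empty. As in [1], the consumed energy, the wasted energy and the battery level are

$$
p^c_t=\min\{p_t,\,e_{t-1}+u_t\},\qquad o_t=[e_{t-1}+u_t-p_t-B]^+,\qquad e_t=e_{t-1}+u_t-p^c_t-o_t. \tag{1}
$$

There is an *outage* if $p^c_t<p_t$ and an *overflow* if $o_t>0$.

**(A1)** The arrivals are i.i.d. and nonconstant, with a law $P$ on $[0,D]$ of mean $\bar u$.

### B. Battery Feedback

A policy chooses $p_t$ from the feedback of earlier frames and a private random seed. It knows $B$ and all statistics, and it may have unlimited memory. It does not meter the arrivals or observe the data queue. We consider three kinds of feedback.

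- **Open loop:** nothing is observed.
- **Outage feedback:** the transmitter learns whether each frame had an outage.
- **$K$-level feedback:** it learns whether each frame had an outage or an overflow, and which of the cells $[h_0,h_1),\dots,[h_{K-1},h_K]$ contains $e_t$. Here $h=B/K$ and $h_i=ih$.

For $K=1$, only the outage and overflow flags are observed.

### C. Data Buffer

Fix a QoS exponent $\theta>0$, and let $s_t$ be the data served in frame $t$. Given the energy trajectory, the $s_t$ are independent, and the conditional mean of $e^{-\theta s_t}$ is $e^{-G(p^c_t)}$. Thus the transmission rate is matched to the energy actually delivered, as in [1]. We call $G$ the *service exponent*.

**(A2)** $G\in C^3[0,D]$, with $G'>0$ and $G''<0$.

The effective capacity of a policy, in bits per frame, is

$$
C_E=\liminf_{n\to\infty}-\frac1{n\theta}\ln Z_n,\qquad Z_n=\mathbb E_P\exp\Big(-\sum_{t\le n}G(p^c_t)\Big).
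$$

The letters $c$ and $C$ denote positive constants that do not depend on $B$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

## III. Energy Storage Characterization

### A. The Critical Arrival Rate

Let $I(y)=\sup_\lambda\{\lambda y-\ln\mathbb E_Pe^{\lambda u_1}\}$ and

$$
\Gamma=\min_{0\le y\le D}\{G(y)+I(y)\}.
$$

The slope of $I$ tends to $-\infty$ at $\operatorname{ess\,inf}u_1$ and is zero at $\bar u$. Hence every minimizer lies strictly between these two points.

**(A3)** The minimizer $m$ is unique, and $G''(m)+I''(m)>0$.

**Definition 1.** Put $\nu=G'(m)$, $\sigma^2=1/I''(m)$ and $\gamma=\sigma^2|G''(m)|\in(0,1)$. The *storage exponent* is

$$
\beta=\sqrt{1-\gamma}=\sqrt{1+G''(m)/I''(m)}.
$$

We also write $q=\frac{1-\beta}{1+\beta}$, $\omega_-=\frac1{1+\beta}$ and $\omega_+=\frac1{1-\beta}$.

Let $Q(du)\propto e^{-\nu u}P(du)$. This law has mean $m$ and variance $\sigma^2$. From now on, $\mathbb E$ without a subscript refers to i.i.d. arrivals with law $Q$. Define

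$$
\xi_t=u_t-m,\qquad d_t=m-p_t\in\mathcal D:=[m-D,m],\qquad S_n=\sum_{t\le n}\xi_t,\qquad b_n=\sum_{t\le n}d_t.
$$

We call $d_t$ the *drift*. Until the first outage or overflow, $e_n=e_0+S_n+b_n$. Each of $\xi_t$, $d_t$ and $\xi_t+d_t$ has modulus at most $D$.

Define the penalty of frame $t$ by

$$
f_t=\ell(m-p_t^c)+\nu o_t,\qquad \ell(d)=G(m)-\nu d-G(m-d).
$$

The function $\ell$ is convex, $\ell(d)\asymp d^2$ on $\mathcal D$, and $\ell''(0)=\gamma/\sigma^2$. We have $0\le f_t\le C$, and $f_t=\ell(d_t)$ in a frame without an outage or overflow.

**Proposition 1.** Under (A1)–(A3), every causal policy, whatever it observes about the battery, satisfies

$$
Z_n=e^{-n\Gamma}\,\mathbb E\exp\Big(\nu e_n+\sum_{t\le n}f_t\Big). \tag{2}
$$

In particular, $C_E\le\Gamma/\theta$.

*Proof:* See Appendix A.

### B. Time Between Energy Outages

Let $\chi(\lambda)=\ln\mathbb Ee^{-\lambda\xi_1}$ and $H(w)=\sup_\lambda\{\lambda w-\chi(\lambda)\}$. Then $H''(0)=1/\sigma^2$, and

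$$
H(w)-\ell(w)=G(m-w)+I(m-w)-\Gamma>0\qquad(w\in\mathcal D,\ w\neq0). \tag{3}
$$

Let $P_w$ be the exponential tilt of $Q$ under which $\xi_t$ has mean $-w$, and let $\mathbb E_w$ be its expectation. Its relative entropy with respect to $Q$ is $H(w)$ per frame. These laws decrease stochastically in $w$. Moreover, $P_0=Q$ and $P_{m-\bar u}=P$, with $dP/dQ=e^{\nu\xi-I(m)}$.

Between observations, the transmitter follows one drift sequence whichever tilt is in force. The next result shows that a sequence that is efficient against an interval of tilts must run for a long time. In its applications, $a_w(t)$ is the $P_w$-probability of staying above a barrier through frame $t$.

**Proposition 2.** Under (A1)–(A3), there are $\bar w,C_0,c>0$ with the following property. Let $-\bar w\le w_1\le0\le w_0\le\bar w$, let $\eta,\rho,r>0$, and let $d_t\in\mathcal D$ for $t\ge1$. Let $a_w(t)\ge0$ be nonincreasing in $w\in[w_1,w_0]$, and put

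$$
T(w)=\sum_ta_w(t)<\infty,\qquad M(w)=\sum_ta_w(t)(d_t-w).
$$

Set $z=\omega_-w$ for $w\ge0$ and $z=\omega_+w$ for $w<0$. Suppose that $\rho\ge C_0r(w_0+\sqrt\eta)$ and that, throughout $[w_1,w_0]$,

$$
M(w)\ge-r,\qquad \sum_ta_w(t)\ell(d_t)-\ell'(z)M(w)+\rho\le\big(H(w)+\eta\big)T(w). \tag{4}
$$

Then

$$
(w_1^2+\eta)\,T(w_1)\ge c\rho\Big(1+\frac{w_0^2}\eta\Big)^{\frac{1-\beta}{2\beta}}\Big(1+\frac{w_1^2}\eta\Big)^{\frac{1+\beta}{2\beta}}. \tag{5}
$$

*Proof:* See Appendix B.

## IV. Transmission Throughput

### A. Effective Capacity

For each kind of feedback, define the loss $\Delta(B)=\Gamma/\theta-\sup C_E$, with the supremum taken over all policies using that feedback.

**Theorem 1.** Assume (A1)–(A3), and fix $\theta>0$ and $K\ge1$. As $B\to\infty$:

1. In open loop, $\Delta(B)\asymp1$.
2. With outage feedback, $\Delta(B)\asymp B^{-\beta}$. This order is attained by a demand that depends only on the number of frames since the last outage.
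3. With $K$-level feedback,

$$
\Delta(B)\asymp B^{-2+2\alpha_K},\qquad \alpha_K=\frac{(1-\beta)^{\lceil K/2\rceil}}{(1+\beta)^{\lfloor K/2\rfloor}}.
$$

*Proof:* See Appendix C for the lower bounds and Appendix D for the upper bounds.

**Remark 1.** With no flag, the outage flag, and both flags, the loss has order $1$, $B^{-\beta}$ and $B^{-2\beta}$, respectively. Adding the overflow flag therefore reduces the battery needed for a small target loss to the order of its square root. Each further cell strictly improves the exponent. The exponents approach $2$ geometrically, and no fixed $K$ reaches it.

**Remark 2.** The constant $\beta$ has a simple origin. Suppose that the cumulative drift after an outage is $b(t)=t^\omega$ with $\frac12<\omega<1$. Its penalty up to time $t$ is about $\frac{\gamma\omega^2}{2\omega-1}\cdot\frac{t^{2\omega-1}}{2\sigma^2}$. A new outage at time $t$ has probability exponent about $\frac{t^{2\omega-1}}{2\sigma^2}$. The second quantity covers the first exactly when $\gamma\omega^2-2\omega+1\le0$, and the roots of this quadratic are $\omega_\pm$. The smaller root limits how fast a drift can be withdrawn. The larger root limits, in the same way, how fast it can be built up.

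### B. AWGN and Rayleigh Fading Channels

Both channels of [1] fit the model. Measure energy as signal-to-noise ratio, let a frame have $N_s$ symbols, and put $a=\theta N_s/\ln2$. The additive white Gaussian noise (AWGN) channel has $G(x)=a\ln(1+x)$. For Rayleigh block fading with retransmissions, no channel knowledge at the transmitter, and the best rate for each energy,

$$
G(x)=-\ln\Big(1-\max_{y>0}e^{-y/x}\big[1-(1+y)^{-a}\big]\Big),\qquad G(0)=0. \tag{6}
$$

**Proposition 3.** Both functions satisfy (A2). For the AWGN channel and any arrival law satisfying (A1), condition (A3) holds for almost every $\theta>0$.

*Proof:* See Appendix E.

For Rayleigh fading, (A3) is a one-dimensional condition to be checked for the given arrival law.

## V. Numerical Results

The following example can be evaluated in closed form. Take the AWGN channel with $0<a\le3$ and $D=2$. Let $u_t=2$ with probability $1/(1+e^{-a})$, and let $u_t=0$ otherwise. Then $I'(1)=-a/2=-G'(1)$, and

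$$
I''(y)+G''(y)=\frac1{y(2-y)}-\frac a{(1+y)^2}\ge\frac{(2y-1)^2}{y(2-y)(1+y)^2}.
$$

Thus (A3) holds with $m=1$ and $\beta=\sqrt{1-a/4}$. For $a=3$ we have $\beta=1/2$, and Theorem 1 gives the following orders.

| Feedback | Loss | Battery needed for loss $\Delta$ |
|---|---|---|
| Open loop | $1$ | none suffices for small $\Delta$ |
| Outage | $B^{-1/2}$ | $\Delta^{-2}$ |
| $K=1$ | $B^{-1}$ | $\Delta^{-1}$ |
| $K=2$ | $B^{-4/3}$ | $\Delta^{-3/4}$ |
| $K=3$ | $B^{-5/3}$ | $\Delta^{-3/5}$ |
| $K=4$ | $B^{-16/9}$ | $\Delta^{-9/16}$ |

## VI. Conclusion

Under (A1)–(A3), we have found the exact order of the effective capacity loss for open-loop demands, for outage feedback, and for every fixed uniform gauge with both flags. Storage alone does not remove the loss, whereas storage combined with the outage counter does. A single parameter $\beta$ determines all the exponents.

We have not determined the leading constants, and the bounds are not uniform in $\theta$ or $K$. Correlated and unbounded arrivals are not covered. In particular, the Weibull arrivals simulated in [1] are covered only after truncation.

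## Appendix

### A. Proof of Proposition 1

Use $dP/dQ=e^{\nu\xi-I(m)}$ in each frame, together with $\Gamma=G(m)+I(m)$. This gives

$$
e^{n\Gamma}Z_n=\mathbb E\exp\sum_{t\le n}\big[G(m)-G(p^c_t)+\nu\xi_t\big]=\mathbb E\exp\sum_{t\le n}\big[\ell(m-p^c_t)+\nu(u_t-p^c_t)\big].
$$

By (1), $\sum_{t\le n}(u_t-p^c_t)=e_n+\sum_{t\le n}o_t$, which proves (2). The exponent in (2) is nonnegative, so $Z_n\ge e^{-n\Gamma}$. ∎

### B. Proof of Proposition 2

Let $\ell_z(d)=\ell(d)-\ell(z)-\ell'(z)(d-z)\ge0$, and define

$$
F(w)=\rho+\sum_ta_w(t)\ell_{z(w)}(d_t),\qquad A(w)=H(w)+\eta-\ell(z)-\ell'(z)(w-z).
$$

Convexity and (3) give $A\ge\eta$. The second condition in (4) says that $F\le AT$.

We have $\partial_z\ell_z(d)=-\ell''(z)(d-z)$. Since $a_w(t)$ is nonincreasing and $\ell_z\ge0$, integration by parts in each summand gives

$$
F(w)\ge\rho+\int_w^{w_0}z'\ell''(z)\big[(v-z)T(v)+M(v)\big]dv\ge\rho+\int_w^{w_0}\big[k(v)F(v)-Cr\big]dv.
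$$

Here $z=z(v)$ and $k(v)=z'\ell''(z)(v-z)/A(v)\ge0$. Put $\Theta(w)=\exp\int_w^{w_0}k$. Gronwall's comparison yields

$$
F(w_1)\ge\Theta(w_1)\Big(\rho-Cr\int_{w_1}^{w_0}\frac{dw}{\Theta(w)}\Big). \tag{7}
$$

Write $z=\omega w$ and $g=\ell''(0)$. For small $\bar w$, Taylor expansion gives

$$
z'\ell''(z)(w-z)=g\omega|1-\omega||w|\,(1+O(w)),\qquad A(w)=\eta+A_\omega w^2(1+O(w)),
$$

where $A_\omega=\frac g2\big[\beta^2/\gamma+(1-\omega)^2\big]$. The ratio $g\omega|1-\omega|/A_\omega$ equals $(1-\beta)/\beta$ at $\omega_-$ and $(1+\beta)/\beta$ at $\omega_+$. Uniformly in $\eta$,

$$
k(w)=\frac{g\omega|1-\omega||w|}{\eta+A_\omega w^2}+O(1).
$$

Integrating, we obtain for $w\le0$

$$
\Theta(w)\asymp(1+w_0^2/\eta)^{\frac{1-\beta}{2\beta}}(1+w^2/\eta)^{\frac{1+\beta}{2\beta}}.
$$

Also $\Theta\ge1$ everywhere, so the integral in (7) is at most $w_0+C\sqrt\eta$. For large $C_0$, the bracket in (7) is at least $\rho/2$. Finally, $F(w_1)\le C(w_1^2+\eta)T(w_1)$, which proves (5). ∎

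### C. Proof of Theorem 1: Lower Bounds on the Loss

#### 1) Open loop

Condition on the demands, and put $\bar d=\frac1n\sum_{t\le n}|d_t|$. By (1), $f_t\ge c\min\{d_t^2,(e_{t-1}+\xi_t)^2\}$. Since $\xi_t$ is nonconstant and independent of $e_{t-1}$, it follows that $\mathbb Ef_t\ge cd_t^2$. Jensen's inequality in (2) gives $\ln Z_n+n\Gamma\ge cn\bar d^2$.

On the other hand, $G(p^c_t)\le G(m)+\nu|d_t|$ gives $\ln Z_n+n\Gamma\ge n(I(m)-\nu\bar d)$. As $I(m)>0$, the larger of these two bounds is at least $cn$, uniformly in the demands and in $B$. Hence $\Delta\ge c$.

#### 2) Preliminaries for the feedback classes

A *report* is an outage in the outage class. In the $K$-level class it is an outage, an overflow or a change of cell.

Suppose that $\theta\Delta<\varepsilon$. We will bound $\varepsilon$ from below. Define

$$
W_n=\exp\sum_{t\le n}(f_t-\varepsilon),\qquad \psi(e)=\ln\inf\sum_{n\ge0}\mathbb EW_n\in[0,\infty],\qquad \psi_*=\inf_e\psi(e).
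$$

The infimum defining $\psi(e)$ is over all policies of the class, started at level $e$. By (2), $\psi(0)<\infty$. Conditioning on the seed shows that deterministic policies suffice. Up to its first report, such a policy follows a deterministic sequence $(d_t)$, which we call its *schedule*.

For a policy with a finite sum, put $V_t=W_t^{-1}\mathbb E[\sum_{n\ge t}W_n\mid u_1,\dots,u_t]$. Then $W_tV_t$ is a supermartingale. Also $\ln V_t\ge\psi(e_t)$, because the continuation of a policy after a given history is again a policy.

For a bounded stopping time $\zeta$, we have $V_0\ge\mathbb E[W_\zeta V_\zeta]$. Changing the measure to $P_w$ and applying Jensen's inequality gives

$$
\ln V_0\ge\mathbb E_w\Big[\sum_{t\le\zeta}f_t+\ln V_\zeta\Big]-\big(H(w)+\varepsilon\big)\mathbb E_w\zeta. \tag{8}
$$

Below, $c_1>0$ is a sufficiently small constant.

**Lemma 1.** For small $\varepsilon$, some $e\in(0,D]$ has $\psi(e)\le\psi(0)-c_1$. If $\psi(B)<\infty$, some $e\in[B-D,B)$ has $\psi(e)\le\psi(B)-c_1$.

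*Proof.* From level $0$ we have $p_1^c\le u_1$, so $\mathbb Ef_1\ge\mathbb E[\ell(m-u_1);u_1<m]>0$. From level $B$ we have $\mathbb Ef_1=\ell(m-p_1)+\nu\mathbb E[u_1-p_1]^+$, which is continuous and positive in $p_1\in[0,D]$. In either case, apply (8) with $w=0$ and $\zeta=1$ to a nearly optimal policy. ∎

#### 3) Outage feedback

Let $\tau$ be the first outage time, and put $a_w(t)=P_w(\tau>t)$. Recursion (1) is monotone in the arrivals, so $a_w(t)$ is nonincreasing in $w$. Reduce $\bar w$ so that $\bar w\le\bar u-m$ and $8\nu\bar w\le I(m)$. We may assume that $\varepsilon\le I(m)/4$.

We first show that, from any initial level,

$$
T(w)\le C(B+\ln V_0-\psi_*)\qquad(|w|\le\bar w). \tag{9}
$$

On $\{\tau>n\}$, the total waste is at least $S_n+b_n-B$. Therefore

$$
V_0e^{-\psi_*}\ge\mathbb E[W_n;\tau>n]\ge P(\tau>n)\exp\big(nI(m)+\nu b_n-\nu B-\varepsilon n\big).
$$

If $b_n\ge-2\bar wn$, this gives $P_w(\tau>n)\le P(\tau>n)\le V_0e^{-\psi_*+\nu B-nI(m)/2}$. If $b_n<-2\bar wn$ and $n\ge2B/\bar w$, then $\tau>n$ requires $S_n\ge\frac32\bar wn$. By Hoeffding's inequality, this has $P_w$-probability at most $e^{-cn}$. Summing over $n$ proves (9).

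Apply (8) at $\tau\wedge n$ and let $n\to\infty$. With $O=\sum_{t<\tau}o_t$, we obtain

$$
\sum_ta_w(t)\ell(d_t)+\nu\mathbb E_wO+\psi(0)-\ln V_0\le(H(w)+\varepsilon)(T(w)+1). \tag{10}
$$

For a level and a policy with $\ln V_0\le\psi_*+1$, inequalities (9) and (10) at $w=0$ show that $\psi(0)-\psi_*\le CB$.

Now start from the level $e\le D$ of Lemma 1, with $\ln V_0\le\psi(0)-c_1/2$. By (9), $T(w)\le CB$. Wald's identity gives $|M(w)-\mathbb E_wO|\le4D$. Hence $M(w)\ge-4D$ and $-\ell'(z)M(w)\le C\bar w(\mathbb E_wO+4D)$.

For small $\bar w$ and $\varepsilon$, inequality (10) therefore verifies Proposition 2 with $\rho=c_1/4$, $r=4D$, $\eta=\varepsilon$ and $w_0=-w_1=\bar w$. It follows that

$$
CB\ge c\,\varepsilon^{-\frac{1-\beta}{2\beta}-\frac{1+\beta}{2\beta}}=c\,\varepsilon^{-1/\beta}.
$$

Thus $\varepsilon\ge cB^{-\beta}$.

#### 4) Two lemmas for $K$-level feedback

Put $\Psi_0=\psi(0)$ and $\Psi_i=\inf_{e<h_i}\psi(e)$ for $i\ge1$. Lemma 2 turns a fixed drop of $\psi$ near a threshold into a large drop further on. Lemma 3 turns a large drop across a cell into a fixed drop near the next threshold. In both, $\delta>0$ is fixed and $B$ is large.

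Given a schedule, a value $Y_0\ge0$ and a horizon $N$, we use

$$
Y_t=Y_0+S_t+b_t,\qquad \tau=\min\{t:Y_t<0\},\qquad a_w(t)=P_w(\tau>t)\mathbf 1\{t\le N\}.
$$

These weights are nonincreasing in $w$. They satisfy $T\le N$, $\mathbb E_w(\tau\wedge N)\le T+1$ and $P_w(\tau>N)\le T/N$. Wald's identity gives

$$
|M(w)-\mathbb E_wY_{\tau\wedge N}+Y_0|\le2D,\qquad M(w)\ge-Y_0-3D. \tag{11}
$$

**Lemma 2.** There is $c_2>0$ such that the following holds. Let $0\le i<K$, $\Psi_i<\infty$, $D\le x\le B^{1-\delta}$ and $X=c_2(B/x)^{1-\beta}$. Suppose that $\varepsilon\le X^2/B^2$ and that $\psi(e)\le\Psi_i-c_1$ for some $e\in[h_i,h_i+3x]$. Then $\Psi_i\ge\psi_*+X$.

*Proof.* Suppose that $\Psi_i<\psi_*+X$. Take a policy from $e$ with $\ln V_0\le\Psi_i-c_1/2$. Let $Y_0=e-h_i$ and $N=\lfloor c_3B^2/X\rfloor$.

Let $\mathcal E$ be the event that $Y_t\ge h$ for some $t\le N$ with $t<\tau$. Let $\zeta$ be the minimum of $\tau$, $N$ and the first time that $Y_t\ge h$. No report occurs before $\zeta$.

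On $\mathcal E$, either $\max_{t\le N}S_t\ge h/4$ or $b_{\zeta-1}\ge h/2$. In the second case, the Cauchy–Schwarz inequality gives $\sum_{t<\zeta}f_t\ge cB^2/N$. Since $\mathbb EW_\zeta\le V_0e^{-\psi_*}\le e^X$, Hoeffding's maximal inequality and Markov's inequality give

$$
Q(\mathcal E)\le e^{-cB^2/N}+e^{X+\varepsilon N-cB^2/N}\le2e^{-X}
$$

for small $c_3$. The event $\mathcal E$ is increasing in the arrivals, so the same bound holds under $P_w$ for $w\ge0$.

If $\zeta=\tau$, then $\ln V_\zeta\ge\Psi_i$. Otherwise $\ln V_\zeta\ge\Psi_i-X$, and this case has probability at most $T/N+2e^{-X}$. Thus (8) gives

$$
\sum_ta_w(t)\ell(d_t)+\frac{c_1}2\le\Big(H(w)+\varepsilon+\frac XN\Big)T(w)+H(w)+\varepsilon+CNe^{-X}.
$$

Take $0\le w\le w_0=c_4/x$. By (11), $M\ge-6x$, so $-\ell'(z)M\le Cc_4$. Put $\eta=\varepsilon+X/N\asymp X^2/B^2$, and note that $x\sqrt\eta\to0$. For small $c_4$, Proposition 2 applies with $\rho=c_1/4$, $r=6x$ and $w_1=0$. It gives

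$$
CX\ge\eta N\ge c\Big(\frac B{xX}\Big)^{(1-\beta)/\beta}.
$$

Hence $X\ge c(B/x)^{1-\beta}$, with $c$ independent of $c_2$. This is a contradiction for small $c_2$. ∎

**Lemma 3.** There are $C_1$ and $c_5\in(0,1)$ such that the following holds. Let $1\le i<K$, $\Psi_i<\infty$, $B^\delta\le X\le B^{1-\delta}$ and $x=C_1BX^{-1/(1+\beta)}$. Suppose that $\varepsilon\le c_5/x^2$ and $\Psi_{i-1}\ge\Psi_i+X$. Then $\psi(e)\le\Psi_i-c_1$ for some $e\in[h_i,h_i+3x]$.

*Proof.* Note that $x\to\infty$ and $x=o(B)$.

*Step 1: $\psi(e)\ge\Psi_i+1$ for every $e\le h_i-2x$.* Otherwise, take such a level $e$ and a policy with $\ln V_0<\Psi_i+1$. The level $e$ must lie in the cell just below $h_i$.

In this step, reverse the signs of $\xi_t$ and $d_t$, and reflect $\ell$, $H$ and $P_w$ accordingly. The proof of Proposition 2 is unaffected. Take $Y_0=x$, so that $Y_t$ is the depth of the level below $e+x$ until the first report. Put $v=c_6X/B$ and $N=\lceil4B/v\rceil$.

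Let $\zeta$ be the minimum of $\tau$, $N$ and the first report time. Let $\mathcal E$ be the event of a report at $\zeta$. Such a report is a downward exit from the cell, or an outage if $i=1$. Hence $\mathcal E$ is increasing in the reflected increments, and $\ln V_\zeta\ge\Psi_{i-1}$ on $\mathcal E$.

Since $\varepsilon N\le CX^q=o(X)$, the supermartingale property gives $Q(\mathcal E)\le e^{1+\varepsilon N-X}\le e^{-X/2}$. Apply the Cauchy–Schwarz inequality to the likelihood ratio. For small $c_6$,

$$
P_{-2v}(\mathcal E)\le Q(\mathcal E)^{1/2}e^{Cv^2N}\le e^{-X/8}.
$$

Couple $P_{-v}$ and $P_{-2v}$ monotonically, independently in each frame. By Hoeffding's inequality, the two sums differ by at least $vN/2\ge2B$ at time $N$, except with probability $e^{-cX}$. When they do and the first walk has $\tau>N$, the second walk is in $\mathcal E$. By monotonicity,

$$
P_w(\mathcal E)+P_w(\tau>N)\le Ce^{-cX}\qquad(-v\le w\le0).
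$$

For these $w$, (11) gives $-2x\le M(w)\le-x/2$. In particular, $-\ell'(z)M(w)\le0$. The level at $\zeta$ is always below $h_i$, so (8) gives

$$
\sum_ta_w(t)\ell(d_t)\le(H(w)+\varepsilon)T(w)+2. \tag{12}
$$

At $w=0$, the Cauchy–Schwarz inequality and (12) give

$$
x^2/4\le M(0)^2\le CT(0)\big(T(0)/x^2+2\big).
$$

Hence $T(w)\ge T(0)\ge cx^2$. For any constant $\rho$, inequality (12) now implies (4) with $r=2x$ and $\eta=C(\rho+2)/x^2$. Choose $\rho$ large enough that $\rho\ge C_0r\sqrt\eta$. Proposition 2, with $w_0=0$ and $w_1=-v$, yields

$$
CX\ge(v^2+\eta)N\ge c(vx)^{(1+\beta)/\beta}=c(c_6C_1)^{(1+\beta)/\beta}X.
$$

The constants $c$, $c_6$ and $C$ do not depend on $C_1$. A large $C_1$ gives a contradiction.

*Step 2.* Take a level below $h_i$ and a policy with $\ln V_0\le\Psi_i+c_1$. By Step 1, this level exceeds $h_i-2x$. Let $n=\lceil x^2\rceil$, and let $\zeta$ be the minimum of $n$ and the exit time from $(h_i-2x,h_i+2x)$. The drifts may now be random. Put

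$$
J=\mathbb E\sum_{t\le\zeta}\ell(d_t),\qquad \pi=Q(e_\zeta\le h_i-2x).
$$

By Donsker's theorem, with probability at least $c$, the walk $S_t$ falls below $-3x$ by time $n$ without first exceeding $x$. On this event the level exits downward, unless $\sum_{t\le\zeta}|d_t|\ge x$. The latter event has probability at most $CJ$, by the Cauchy–Schwarz and Markov inequalities. Thus $\pi+J\ge c'$, with $c'>0$ independent of $c_1$ and $c_5$.

If the conclusion failed, Step 1 and (8) at $w=0$ would give $c_1+\varepsilon n\ge J+\pi-c_1\ge c'-c_1$. This is impossible for small $c_1$ and $c_5$. ∎

#### 5) $K$-level feedback

Suppose that $\theta\Delta<\varepsilon=c_*B^{-2+2\alpha_K}$, with $c_*$ small. We have $\alpha_{2i}=q^i$ and $\alpha_{2i+1}=(1-\beta)q^i$. This sequence decreases, so the conditions on $\varepsilon$ hold in every application of Lemmas 2 and 3 below.

We claim that, with $c$ independent of $c_*$,

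$$
\Psi_i\ge\psi_*+cB^{\alpha_{2i+1}}\qquad(0\le i<K/2). \tag{13}
$$

The claim is trivial when $\Psi_i=\infty$. For $i=0$, use Lemmas 1 and 2 with $x=D$.

For $i\ge1$, let $X$ be half the gap obtained for $i-1$. If $\Psi_i\ge\psi_*+X$, we are done. Otherwise $\Psi_{i-1}\ge\Psi_i+X$. Lemma 3 then applies with $x\asymp B^{1-\alpha_{2i}}$, and Lemma 2 gives (13).

The proofs of Lemmas 2 and 3 use nothing about outage or overflow penalties except their nonnegativity. They therefore remain valid under the reflection $e\mapsto B-e$, with the convention at cell endpoints reversed. So does (13), by the second part of Lemma 1.

Let $K=2j$. The infimum $\psi_*$ is the infimum over one of the two halves of the battery. After reflection if necessary, $\Psi_j=\psi_*$. Lemma 3, with $X\asymp B^{\alpha_{2j-1}}$, produces a level with $\psi(e)<\psi_*$. This is a contradiction.

Let $K=2j+1$. Take a level and a policy with $\ln V_0\le\psi_*+1$. By (13) and its reflection, this level is in the middle cell, and the first report leads to $\psi\ge\psi_*+X$, where $X\asymp B^{\alpha_K}$.

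Let $n=\lceil C'B^2/X\rceil$ and $w=\pm4B/n$, with the sign chosen so that $wb_n\le0$. Under $P_w$, the sum $S_n+b_n$ has a mean of modulus at least $4B$ and variance $o(B^2)$. A report therefore occurs by time $n$ with probability at least $1/2$. Stopping at the first report or at $n$ in (8) gives

$$
1\ge X/2-n(H(w)+\varepsilon).
$$

For large $C'$, we have $nH(w)\le X/8$. Hence $\varepsilon\ge cX^2/B^2$, which is a contradiction for small $c_*$. ∎

### D. Proof of Theorem 1: Upper Bounds on the Loss

The open-loop bound $\Delta\le C$ is immediate. In the other cases, we construct a policy with $\sum_n\mathbb EW_n<\infty$. By (2), this implies $\theta\Delta\le\varepsilon$.

#### 1) Schedules

We describe a drift by a function $d(t)$ of real time and use $d_n=\int_{n-1}^nd(t)\,dt$ in frame $n$. Put

$$
b(t)=\int_0^td,\qquad w(t)=\frac{b(t)}t,\qquad L(t)=\int_0^t\ell(d).
$$

Then $b_n=b(n)$ and $tw'=d-w$. By convexity, $\sum_{t\le n}\ell(d_t)\le L(n)$.

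In this appendix, restrict the supremum defining $H$ to $|\lambda|\le\lambda_0$, where $\lambda_0>\nu+\max_{\mathcal D}|\ell'|$. The resulting $H$ is finite and $C^1$. It is unchanged near $0$ and at $m-\bar u$, and it is affine with slope $\pm\lambda_0$ wherever it has changed. Hence $H>\ell$ still holds on $\mathcal D\setminus\{0\}$.

Define the *margin* $R(t)=t[H(w(t))+\varepsilon]-L(t)$. Differentiation and Chernoff's bound give

$$
R'=H(w)+H'(w)(d-w)-\ell(d)+\varepsilon, \tag{14}
$$

$$
e^{L(n)-\varepsilon n}\,Q(|S_n+b_n|\le2D)\le Ce^{-R(n)}. \tag{15}
$$

Schedules are built from three pieces. They involve a large constant $\kappa$, and the constants through (18) do not depend on $\kappa$.

*Ramps.* Start at a time $t_0$ with $w(t_0)=v$, where $0<|v|\le\bar w$. A *slowing ramp* uses $d=(\omega_-+\mu)w$. A *speeding ramp* uses $d=(\omega_+-\mu)w$ and runs only while $|w|\le\bar w$. In both,

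$$
\mu=c_0(t/t_0)^{-q/2}+C_3|w|.
$$

For $d=\omega w$ with $\omega\in[\omega_-,\omega_+]$, equation (14) reads

$$
R'=\frac{\gamma w^2}{2\sigma^2}(\omega-\omega_-)(\omega_+-\omega)+\varepsilon+O(|w|^3).
$$

Choose $C_3$ large. Then choose $c_0$ and $\bar w$ so small that $\mu\le(1-\omega_-)/2$ and $\omega_+\bar w<\min\{m,\bar u-m\}$. On either ramp, $R'\ge cw^2(t/t_0)^{-q/2}$.

The derivative of $\ln|w|$ with respect to $\ln t$ has a fixed sign and is bounded away from zero. Hence $\int\mu\,dt/t\le C$, and

$$
|w(t)|\asymp|v|(t/t_0)^{-\beta/(1+\beta)}\ \text{ (slowing)},\qquad |w(t)|\asymp|v|(t/t_0)^{\beta/(1-\beta)}\ \text{ (speeding)}. \tag{16}
$$

*Holds.* A hold uses $d=w$. Then $w$ is constant and $R'\ge cw^2$.

*The opening.* From an empty battery, use $d=m$, that is, zero demand, on $(0,\kappa]$. Then use $d=w-\delta_0$ until $w=\bar w$. Choose $0<\delta_0<\min\{\bar w,D-\bar u\}$ so small that $R'\ge c$ whenever $|w|\ge\bar w$ and $d=w-\delta_0$, with $w,d\in\mathcal D$. This is possible by (14) and compactness.

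The opening ends at a time $t_0\asymp\kappa$, and $R(t)\ge ct$ throughout it. No outage can occur up to time $\kappa$.

#### 2) Returns

Consider a ramp, possibly followed by a hold, that starts with $t_0v^2\asymp\kappa$, $R(t_0)\ge c\kappa$ and $L(t_0)\le C\kappa$. Integrating the bounds above gives, for $t\ge t_0$,

$$
c\kappa(t/t_0)^q\le tw^2\le C\kappa(t/t_0)^{1/q},\qquad R(t)\ge c\kappa(t/t_0)^{q/2},\qquad L(t)\le Ctw^2. \tag{17}
$$

We claim that, for any disjoint events $\mathcal A_n\subseteq\{|S_n+b_n|\le2D\}$,

$$
\sum_{n>t_0}e^{L(n)-\varepsilon n}Q(\mathcal A_n)\le C\sum_{j\ge0}\kappa2^{j/q}\exp(-c\kappa2^{jq/2}). \tag{18}
$$

Partition $(t_0,\infty)$ into consecutive blocks of the form $(t,t+w(t)^{-2}]$. For large $\kappa$, such a block lies in $(t,2t]$, so $w$ varies by a bounded factor within it. With $\lambda=H'(w(t))$, each of $L(n)$, $\lambda b_n$ and $n\chi(\lambda)$ differs by $O(1)$ from its value at $t$.

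If $\mathcal A_n$ occurs in the block, the martingale $e^{-\lambda S_n-n\chi(\lambda)}$ reaches $ce^{tH(w(t))}$. By Doob's inequality, the block contributes at most $Ce^{-R(t)}$. By (17), at most $C\kappa2^{j/q}$ blocks start in $[2^jt_0,2^{j+1}t_0)$. This proves (18).

The right side of (18) tends to zero as $\kappa\to\infty$. So does the sum of (15) over $\kappa<n\le t_0$ during the opening. We now fix a sufficiently large $\kappa$.

#### 3) Outage feedback

Let $v=AB^{-\beta/2}$ and $\varepsilon=C_2v^2$, where $A$ and $C_2$ are large constants. At time zero and after every outage, start the following schedule.

1. Run the opening, and then a slowing ramp until $w=v$. Call this time $t_1$.
2. Use $d=-2v$ on $(t_1,3t_1]$, which brings $w$ to $-v$.
3. Run a speeding ramp until $w=-\bar w$.
4. Use $d=w-\delta_0$ until $w=m-\bar u$. Call this time $t_2$, and hold afterwards.

For large $C_2$, we have $R'\ge0$ in the second phase. Thus $R$ is nondecreasing throughout, and $R'\ge c$ after $t_2$. By (16),

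$$
t_1\asymp v^{-(1+\beta)/\beta},\qquad t_2\asymp t_1v^{-(1-\beta)/\beta}\asymp v^{-2/\beta}.
$$

Choose $A$ so that $Dt_2\le B$. Then no overflow occurs up to time $t_2$.

Let $\tau$ be the first outage time. By the estimates for the opening and (18), $\mathbb E[W_\tau;\tau\le t_1]\le1/4$. By (15), outages in $(t_1,t_2]$ contribute at most $Ct_2e^{-R(t_1)}$. This tends to zero, since $R(t_1)\ge B^c$ by (17).

For $n>t_2$, the waste up to frame $n$ on $\{\tau\ge n\}$ is at most $S_n+b_n+D$. Therefore

$$
\mathbb E[W_n;\tau\ge n]\le C\exp\big(L(n)-\varepsilon n+\nu b_n+n\chi(-\nu)\big)=Ce^{-R(n)}.
$$

The equality holds because $w(n)=m-\bar u$, and the supremum defining $H(m-\bar u)$ is attained at $\lambda=-\nu$.

For large $B$, we conclude that $\mathbb E[W_\tau;\tau<\infty]\le1/2$ and $\sum_n\mathbb E[W_n;\tau>n]<\infty$. Summing over successive cycles gives $\sum_n\mathbb EW_n<\infty$. Hence $\Delta\le CB^{-\beta}$.

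#### 4) Crossing a cell

For $K$-level feedback, we use schedules that satisfy (17) and whose drift does not change sign. Each ramp stops at the time $t_1$ when $|b(t_1)|=\delta_1B$, where $\delta_1$ is a small constant. A hold follows. Put $y=|w(t_1)|$. By (16),

$$
By\asymp(B|v|)^{1-\beta}\ \text{ (slowing)},\qquad By\asymp(B|v|)^{1+\beta}\ \text{ (speeding)}. \tag{19}
$$

In each use below, $B|v|$ grows like a positive power of $B$, and $y\to0$.

Suppose that the drift is upward. The other case is its reflection. Take $\lambda=H'(y)$, or take $\lambda=-y$ if $\varepsilon\ge C_2y^2$. For either choice,

$$
\ell(y)-\lambda y+\chi(\lambda)-\varepsilon\le-cy^2.
$$

Together with (17) and $t_1y=\delta_1B$, this gives

$$
L(n)-\varepsilon n-\lambda b_n+n\chi(\lambda)\le C\delta_1By-cy^2[n-t_1]^+.
$$

Summing over $n$,

$$
\sum_ne^{L(n)-\varepsilon n}\,\mathbb Ee^{-\lambda(S_n+b_n)}\le CB^2e^{C\delta_1By}. \tag{20}
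$$

It follows that

$$
\sum_ne^{L(n)-\varepsilon n}\,Q(|S_n+b_n\mp h|\le2D)\le CB^2e^{C\delta_1By\pm\lambda h}.
$$

For small $\delta_1$ and large $B$, this sum has the following bounds.

- For a crossing in the direction of the drift, it is at most $e^{CBy}$.
- For a crossing against the drift, it is at most $e^{-cBy}$.
- If $\varepsilon\ge C_2y^2$, it is at most $e^{-cBy}$ in both directions.

#### 5) $K$-level feedback

Say that an outage is a report at $h_0$, an overflow is a report at $h_K$, and a crossing of an interior threshold is a report at that threshold. Define

$$
v_0=\bar w,\qquad Bv_{i+1}=A(Bv_i)^q,
$$

with $A$ a large constant. Then $Bv_i\asymp B^{q^i}$.

If $K=2j$, let $\varepsilon=C_2v_j^2$. If $K=2j+1$, let $\varepsilon$ be a large multiple of $B^{-2}(Bv_j)^{2(1-\beta)}$. In both cases, $\varepsilon\asymp B^{-2+2\alpha_K}$.

The policy runs in epochs. The first epoch starts at $h_0$. An epoch ends at the first report that is not ignored, and the next epoch starts at the threshold of that report.

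- **At $h_0$:** run the opening, a slowing ramp and a hold.
- **At $h_i$ with $0<i<K/2$:** use $d=v_i$ for $t_0=\lceil\kappa/v_i^2\rceil$ frames, ignoring reports at $h_i$. Then run a slowing ramp if the level is in the cell above $h_i$, or a speeding ramp if it is in the cell below. Follow with a hold.
- **At $h_j$ when $K=2j$:** let $t_0=2\lceil\kappa/v_j^2\rceil$. Use $d=0$ for $t_0/2$ frames, ignoring reports at $h_j$. Then use a drift of modulus $2v_j$ directed toward $h_j$ until time $t_0$. Follow with a speeding ramp and a hold.
- **At $h_i$ with $i>K/2$:** use the reflection of the rule at $h_{K-i}$. The reflected opening starts with demand $D$, under which no overflow can occur.

The *weight* of an outcome of an epoch is the expectation, on that outcome, of the factor of $W$ accumulated during the epoch. An epoch starts within $D$ of its threshold. If it ends in frame $n$, then $S_n+b_n$ is within $2D$ of $-h$, $0$ or $h$, and the accumulated factor is at most $Ce^{L(n)-\varepsilon n}$.

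Each epoch follows one of at most two deterministic schedules, so the preceding estimates apply. A crossing during the common initial part can be charged to whichever schedule covers that side.

A return to the starting threshold has weight at most $1/4$, by (18) and the estimate for the opening. At the middle threshold, we must also count returns during $(t_0/2,t_0]$. Since $\ell(\pm2v_j)\le\varepsilon/2$, these contribute at most $e^{-\varepsilon t_0/4}\le e^{-c\kappa}$, and the bound $1/4$ still holds.

By (19) and the crossing bounds, a passage from $h_i$ to $h_{i+1}$, for $i<K/2$, has weight at most

$$
U_i=\exp\big(C(Bv_i)^{1-\beta}\big).
$$

For $i+1\le K/2$, the reverse passage has weight at most

$$
\exp\big(-c(Bv_{i+1})^{1+\beta}\big)=\exp\big(-cA^{1+\beta}(Bv_i)^{1-\beta}\big)\le\frac1{16U_i},
$$

provided $A$ is large. The reflected passages obey the same bounds. If $K$ is odd, our choice of $\varepsilon$ makes the weight of a passage across the middle cell at most $1/4$.

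Choose positive numbers $\varphi_i=\varphi_{K-i}$ with $\varphi_i=4U_i\varphi_{i+1}$ whenever $i+1\le K/2$. Every epoch then satisfies

$$
\mathbb E\big[W_{\rm epoch}\,\varphi_{\rm next};\ \text{the epoch ends}\big]\le\tfrac34\varphi_{\rm current},
$$

uniformly in its starting level.

While an epoch is running, $|S_n+b_n|\le B$. By (20), the expected sum of its accumulated factors is therefore finite, uniformly in the starting level. A geometric sum over epochs gives $\sum_n\mathbb EW_n<\infty$. Hence $\Delta\le CB^{-2+2\alpha_K}$. ∎

### E. Proof of Proposition 3

Condition (A2) is clear for the AWGN channel. In (6), the logarithm of the maximand is strictly concave in $y$, and the maximizer solves

$$
x=\frac{(1+y)^{a+1}-(1+y)}a.
$$

The right side is analytic and strictly convex, with value $0$ and slope $1$ at $y=0$. Hence $y$ is a smooth increasing function of $x\ge0$, and $z=y/x$ decreases from $1$. The envelope theorem gives

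$$
\frac1{G'(x)}=y\,\frac{e^z-1}{z^2}+\frac{1+y}a\cdot\frac{e^z}z.
$$

Both $(e^z-1)/z^2$ and $e^z/z$ are nonincreasing on $(0,1]$. Thus $1/G'$ is smooth and positive and has a positive derivative. This proves (A2).

For the AWGN channel, write $G=\theta g$, where $g$ does not depend on $\theta$. The minimum $\Gamma(\theta)$ is concave in $\theta$, and each minimizer $m$ gives a supergradient $g(m)$. Since $g$ is strictly increasing, the minimizer is unique except at countably many $\theta$.

A minimizer satisfies $\theta=\phi(m)$, where $\phi=-I'/g'$. It is degenerate exactly when $\phi'(m)=0$. By Sard's theorem, the corresponding values of $\theta$ form a null set. ∎
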